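\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{comment}{Comment}
\newcommand{\F}{\mathbb F}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Which capacities have single-letter formulas with Markov constraints, and how large the auxiliaries must be}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a formula single-letter if it maximizes an entropy expression over a fixed number of finite auxiliary variables, of unrestricted cardinality, subject to a fixed list of conditional independences. We prove that a nonnegative function of a finite channel has such a formula if and only if it is monotone, it is superadditive, and its lower bounds can be certified by a machine. In particular, the capacity region of every discrete memoryless network has one. For such functions of logarithmic growth, some formula reaches inverse-polynomial accuracy on rational channels with auxiliaries of polynomial size if and only if approximation from below lies in the complexity class $\ER$.
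\end{abstract}

\section{Introduction}

This paper determines which functions of a channel have a single-letter formula. Here a single-letter formula is the supremum of an entropy expression over one use of the channel and a fixed number of finite auxiliary variables. The constraints are a fixed list of Markov conditions, that is, conditional independences. The same formula must serve for all alphabets. Cardinality bounds are not part of the definition and are studied separately.

Agarwal \cite{Aga} proved that the feedback capacity of Markov channels is PSPACE-hard to approximate. He offered complexity as an alternative to the question of whether networks, such as Shannon's two-way channel \cite{Sh}, have single-letter formulas, and he asked what restrictions hardness places on such formulas. For the formulas above, we show that the two questions coincide.

\begin{itemize}
\item A nonnegative function has a formula if and only if it is monotone under adding input letters, it is superadditive under products of channels, and a machine can list certificates for its lower bounds. The size of the auxiliaries corresponds to the running time of the machine (Theorem~\ref{T:fun}).
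\item If such a function has logarithmic growth, then some formula reaches inverse-polynomial accuracy on rational channels with auxiliaries of polynomial size if and only if approximation from below lies in $\ER$, the class of the existential theory of the reals (Theorem~\ref{T:size}).
\item The capacity region of every discrete memoryless network has a formula. So does zero-error capacity (Theorem~\ref{T:net}).
\item With one stationarity condition added, there is a formula for the feedback capacity of Markov channels that return visibly to a fixed state. On the channels of \cite{Aga}, a formula with auxiliaries of polynomial size can come within $0.1$ bits of capacity if and only if $\ER=\mathrm{PSPACE}$ (Theorem~\ref{T:markov}).
\end{itemize}

All of these follow from an exact description of the classes of distributions that Markov conditions can define (Theorem~\ref{T:laws}). The new step is that Markov conditions alone can force an alphabet to be a product of finite fields, and can force arbitrarily distributed variables to satisfy polynomial equations over it. A computation is then carried out independently in each field.

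The reader needs basic information theory and algebra. The facts needed from logic and complexity theory are stated where they are used.

\section{Literature survey}

K\"orner \cite{Kor} asked for a mathematical account of single-letter characterizations and of their relation to computable ones. Uncomputability results for channels with memory \cite{EP,BSP} exclude certain finite-letter formulas \cite{Aga2,BSP}. Recent uncomputability results for memoryless networks are proved and surveyed in \cite{Wy}. Evaluating a known single-letter formula can be NP-hard \cite{LALS}. None of these results obtains a formula from an algorithm.

The closest positive results are \cite{Li1} and \cite{BC}. Li \cite{Li1} describes the capacity regions of general networks by first-order formulas about independence, with alternating quantifiers over random variables. In \cite{BC} it is shown that one existential block suffices for the broadcast channel. Our formulas are existential, have finite auxiliaries, and cover every discrete memoryless network. They come from a condition that is both necessary and sufficient. We know of no earlier condition of this kind.

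The model for our result is Fagin's theorem that existential second-order logic captures NP \cite{Fag}. Hannula, Kontinen, Van den Bussche and Virtema \cite{HKVV} proved an analogue relating probabilistic independence logic to computation over the reals. Their logic has disjunction, universal quantifiers and equality between values, none of which is given to us. Lemma~\ref{L:cert} is in the spirit of their work.

Several other ideas are borrowed. Recovering a group from the Fano configuration is known \cite{Mat}. Group labelings underlie the proofs by Li \cite{Li2} and by K\"uhne and Yashfe \cite{KY} that conditional independence implication is undecidable. Comparing two laws through a mixture appears in \cite{Li1}. Our product gate uses the masking identity of Beaver \cite{Bea}. McKenzie \cite{McK} used equations to describe the products of finite models of a first-order sentence, and products play the same role here.

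\section{The result}

We first give the definitions and the construction, then the lemmas and the theorems.

\subsection{Formulas, certificates and the construction}

\paragraph{Formulas.}
All random variables take finitely many values, and logarithms are to base $2$. A \emph{Markov condition} is a statement $I(A;B|C)=0$. Here $A,B,C$ are tuples of variables, which may overlap, and $C$ may be empty. The case $A=B$ says that $A$ is a function of $C$. Mutual independence is a list of Markov conditions. A \emph{solution} of a list of conditions is a joint law that satisfies them. Its \emph{size} is the largest cardinality of an auxiliary variable.

Fix $a\ge0$ and $b\ge1$. A \emph{channel} is a transition matrix $W(y_1,\dots,y_b|x_1,\dots,x_a)$ with real entries, on arbitrary finite alphabets. A \emph{formula} $\Phi$ consists of auxiliaries $U_1,\dots,U_l$, a finite list of Markov conditions on the $X_i,Y_j,U_k$, and an objective. The objective is the minimum of finitely many rational linear combinations of joint entropies. A \emph{solution for $W$} is a solution with $P(x,y)=P(x)W(y|x)$. The value $\Phi(W)$ is the supremum of the objective over the solutions for $W$.

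Write $W'\preceq W$ if $W'$ arises from $W$ by deleting input letters, renaming letters, and adding or deleting output letters that never occur. Write $W\otimes W'$ for the two channels used in parallel, each alphabet being a Cartesian product. A function $F$ is \emph{monotone} if $W'\preceq W$ implies $F(W')\le F(W)$. It is \emph{superadditive} if $F(W\otimes W')\ge F(W)+F(W')$.

\paragraph{Certificates.}
A \emph{system} is a finite list of equations of the forms
\[
z_i=1,\qquad z_i+z_j=z_k,\qquad z_iz_j=z_k
\]
in real unknowns ranging over $[0,1]$. With extra unknowns, a system can express inequalities, and rational constants at a cost polynomial in their binary length.

A \emph{certifier} is a nondeterministic Turing machine without input. Some of its runs halt and print a \emph{certificate}. This consists of alphabet sizes, a system with one designated unknown for each entry of a channel on those alphabets, and a rational \emph{value} $r\ge0$. The certificate \emph{fits} $W$ if the system can be solved with the designated unknowns equal to the entries of $W$. We always include, for all alphabet sizes, the empty system with value $0$, printed in polynomial time.

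A function $F$ is \emph{certifiable} if there is a certifier such that, for every $W$, $F(W)$ is the supremum of the values of the certificates that fit $W$. Every nonnegative lower semicomputable function is certifiable, since a system can say that $W$ lies in a rational box.

A certifier for laws of a tuple $V=(V_1,\dots,V_m)$ is defined in the same way, with no values and no obligatory certificates. A law is \emph{certified in time $t$} if it is fitted by a certificate printed within $t$ steps.

\paragraph{The construction.}
Suppose we are given finitely many \emph{main} variables, at least one of them declared uniform, and some equations $X+Y=Z$ and $XY=Z$ among them. We turn these into Markov conditions on a larger set of variables. Some of the variables are called \emph{words}, and some words are called \emph{scalars}. Every main variable is a scalar. A name in square brackets denotes a new variable and records its intended value.

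\medskip\noindent
(M) \emph{Masks.} There are seven variables $A_1,\dots,A_7$, whose indices are read in binary as the nonzero vectors of $\F_2^3$. For $v\ne w$, $A_{v+w}$ is a function of $(A_v,A_w)$. Any three masks with linearly independent indices are mutually independent.

\medskip\noindent
(W) \emph{Words.} The tuple of all words is independent of $(A_1,A_2)$. Each word $X$ comes with variables $X^1,X^2,X^3$, intended to be $X+A_1$, $X+A_2$, $X+A_3$. Whenever $\{i,j,l\}=\{1,2,3\}$, we require that
\begin{itemize}
\item any two of $X,A_i,X^i$ determine the third;
\item $X^i$ is independent of $X$;
\item $X^i$ is a function of $(X^j,A_l)$.
\end{itemize}
To \emph{declare $X$ uniform} is to require that $X^1$ be independent of $A_1$. The \emph{sum gate} $Z\leftarrow X+Y$ requires that $Z^3$ be a function of $(X^1,Y^2)$. A sum of words written in a condition below stands for a new word, obtained by sum gates.

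\medskip\noindent
(S) \emph{Scalars.} There are words $R,S,[RS]$, and words $[XR],[XS]$ for every scalar $X$. We declare $R$ and $S$ uniform, and require $R$, $S$ and the tuple of all scalars to be mutually independent. Each of $[RS],[XR],[XS]$ is a function of the two variables in its name. For every scalar $X$,
\begin{align}
&[RS]+[XS]\text{ is a function of }(R+X,\,S),\label{s1}\\
&[RS]+[XR]\text{ is a function of }(R,\,S+X),\label{s2}\\
&[XR]+[XS]\text{ is a function of }(X,\,R+S).\label{s3}
\end{align}
For scalars $X,Y,Z$, the \emph{product gate} $Z\leftarrow X\cdot Y$ requires that
\begin{equation}\label{s4}
[RS]+[XS]+[YR]+Z\text{ be a function of }(R+X,\,S+Y).
\end{equation}

\noindent
(E) \emph{Equations.} The scalars are the main variables, the variables $K,L,[KK],[KL]$, and the variables $[XK],[XKL]$ for every main $X$. We declare $K$ and $L$ uniform, and require $K$, $L$ and the tuple of main variables to be mutually independent. We require that $K$ be a function of $[KK]$. We impose the gates
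\begin{gather*}
{[KK]}\leftarrow K\cdot K,\qquad [KL]\leftarrow K\cdot L,\qquad [XK]\leftarrow X\cdot K,\\
{[XKL]}\leftarrow[XK]\cdot L,\qquad [XKL]\leftarrow X\cdot[KL].
\end{gather*}
Finally, each given equation $X+Y=Z$ contributes the gate $[ZK]\leftarrow[XK]+[YK]$. Each given equation $XY=Z$ contributes the gate $[ZK]\leftarrow X\cdot[YK]$.

\subsection{Lemmas, theorems and proofs}

In Lemmas~\ref{L:fano}--\ref{L:prod}, fix a solution of these conditions and discard letters of probability zero. To \emph{label} a variable by a set $G$ is to map its alphabet injectively into $G$. We then identify the variable with its label.

\begin{lemma}\label{L:fano}
There is a finite abelian group $G$, with $g+g=0$ for all $g$, by which the masks can be labeled so that $A_1,A_2$ are independent and uniform on $G$, and $A_3=A_1+A_2$.
\end{lemma}

\begin{proof}
Any two of $A_1,A_2,A_3$ are independent and determine the third. Hence $P(a_1)P(a_2)=P(a_1)P(a_3)$ whenever $(a_1,a_2,a_3)$ occurs. Every pair $(a_2,a_3)$ occurs, so $A_2$ and $A_3$ are uniform on alphabets of equal size. By symmetry this holds for all seven masks.

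Let $G$ be the alphabet of $A_7$, and write $A_7=h(A_1,A_2,A_4)$. The map $h$ is bijective in each argument. Fix a value of each argument, and call the resulting value of $h$ zero. Label $A_1,A_2,A_4$ by $G$ so that the fixed values have label $0$ and $h(a,0,0)=h(0,a,0)=h(0,0,a)=a$.

Given $A_4$, the masks $A_3$ and $A_7$ determine each other. So $A_3$ can be labeled by $h(A_1,A_2,0)$. With $d=h(a,b,0)$, the pairs $(a,b)$, $(d,0)$ and $(0,d)$ give the same $A_3$. This proves the first line below, and the other two follow in the same way from $A_5$ and $A_6$:
\begin{align*}
h(a,b,c)&=h(d,0,c)=h(0,d,c), & d&=h(a,b,0),\\
h(a,b,c)&=h(e,b,0)=h(0,b,e), & e&=h(a,0,c),\\
h(a,b,c)&=h(a,f,0)=h(a,0,f), & f&=h(0,b,c).
\end{align*}
Setting one argument to zero gives $h(a,b,0)=h(a,0,b)=h(0,a,b)=h(0,b,a)$. Call this element $a+b$. The operation is commutative and cancellative, has identity $0$, and is associative by the first and third lines. So $G$ is an abelian group. The triples $(g,-g,-g)$ and $(0,0,0)$ give the same $A_3$ and $A_5$. They therefore give the same $A_6$, and so $g+g=0$.
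\end{proof}

\begin{lemma}\label{L:word}
Every word can be labeled by $G$ so that the words declared uniform are uniform on $G$, and every sum gate $Z\leftarrow X+Y$ gives $Z=X+Y+\mathrm{const}$.
\end{lemma}

\begin{proof}
Write $X^i=f_i(X,A_i)$. Each map $f_i(x,\cdot)$ is injective. Its range does not depend on $x$, because $X^i$ and $A_i$ are each independent of $X$. Fix a letter $x_0$, and label $X^i$ so that $f_i(x_0,a)=a$.

On the event $X=x_0$, every pair $(X^j,A_l)$ occurs and $X^i=X^j+A_l$. As $X^i$ is a function of that pair, this equation always holds. Thus $f_i(x,a_i)+a_i=f_j(x,a_j)+a_j$ for all $x,a_i,a_j$. The common value depends only on $x$, and we take it as the label of $x$. Then $X^i=X+A_i$. The labeling is injective because $(A_i,X^i)$ determines $X$.

If $X+A_1$ is independent of $A_1$, the law of $X$ is invariant under translation, hence uniform. Under a sum gate, $X+Y+Z=X^1+Y^2+Z^3$ is a function of $(X^1,Y^2)$. This pair is independent of $(X,Y,Z)$, so $X+Y+Z$ is constant.
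\end{proof}

We use the following form of Pexider's equation. If $f(a)+g(b)=h(a+b)$ for all $a,b\in G$, then $f,g,h$ are affine with the same additive part. Indeed, setting $a$ or $b$ to zero shows that the three maps differ by constants, and then $h(a+b)=h(a)+h(b)+h(0)$.

\begin{lemma}\label{L:prod}
There are a symmetric biadditive map $\beta:G\times G\to G$, and an additive map $M_X:G\to G$ for each scalar $X$, such that every product gate $Z\leftarrow X\cdot Y$ gives
\begin{equation}\label{gate}
Z=\beta(X,Y)+M_XY+M_YX+\mathrm{const}.
\end{equation}
The map $M_X$ depends on the variable $X$ but not on its value.
\end{lemma}

\begin{proof}
Write $[RS]=p(R,S)$. Take $X=K$ in \eqref{s1} and fix $S$. Pexider's equation shows that $p$ is affine in its first argument. By \eqref{s2}, it is affine in the second. Hence
\[
\beta(r,s)=p(r,s)+p(r,0)+p(0,s)+p(0,0)
\]
is biadditive.

Every pair $(R,S)$ occurs with every value of the scalars. So for any scalar $X$ we may put $R=X$ in \eqref{s1} and $S=X$ in \eqref{s2}. This gives functions $m_X,m'_X$ with
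\[
[XS]=p(X,S)+m_X(S),\qquad [XR]=p(R,X)+m'_X(R).
\]
Fix a value $x$ of $X$. By \eqref{s3} and Pexider's equation, these two expressions are affine in $S$ and in $R$ respectively, with the same additive part. In particular, $m_X$ and $m'_X$ are affine. Let $M_X$ and $M'_X$ be the additive parts of $p(0,\cdot)+m_X$ and $p(\cdot,0)+m'_X$. Then
\[
\beta(x,\cdot)+M_X=\beta(\cdot,x)+M'_X.
\]
For $X=K$ this holds for all $x\in G$, including $0$. So $\beta$ is symmetric, and then $M_X=M'_X$ for every $X$.

Finally, put $R=X$ and $S=Y$ in \eqref{s4}. We find that $p(X,Y)+m_X(Y)+m'_Y(X)+Z$ is constant. This is \eqref{gate}.
\end{proof}

\begin{lemma}\label{L:ring}
In every solution of the construction, the main variables can be labeled by a finite, possibly empty, product of finite fields of characteristic $2$, so that the given equations hold and the variables declared uniform are uniform.

Conversely, let $q$ be a power of $2$. Any law of the main variables on $\F_q$ with these two properties extends to a solution in which every variable takes values in $\F_q$.
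\end{lemma}

\begin{proof}
Fix a main variable $X$ and a value $x$ of it, and put $N_x=\beta(x,\cdot)+M_X$. Given $X=x$, the pair $(K,L)$ takes every value $(k,l)$. By \eqref{gate}, the two gates for $[XKL]$ express it as $\beta(N_xk,l)$ and as $N_x\beta(k,l)$, in each case plus a function of $k$ and a function of $l$. A biadditive map that is a function of $k$ plus a function of $l$ is zero. Therefore
\begin{equation}\label{assoc}
\beta(N_xk,l)=N_x\beta(k,l).
\end{equation}
Take $X$ uniform, and add the instances of \eqref{assoc} for $x$ and for $0$. This shows that $\beta$ is associative. So $G$ is a commutative ring with product $\beta$, not yet known to have an identity.

In \eqref{gate} for the gate $[KK]\leftarrow K\cdot K$, the two terms $M_KK$ cancel. Thus $[KK]=K^2+\mathrm{const}$. Since $K$ is a function of $[KK]$, squaring is injective, and $G$ has no nonzero nilpotent element. A finite commutative ring with this property is a product of fields, and in particular has an identity.

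Put $k=1$ in \eqref{assoc}. It follows that $N_x$ is multiplication by $N_x1=x+M_X1$. Relabel each main variable $X$ by adding the constant $M_X1$. This preserves uniformity. Now a gate $T\leftarrow X\cdot T'$, with $X$ main and $T,T'$ not main, gives $T=XT'+(\text{a function of }X)$.

The gate for an equation $X+Y=Z$ therefore makes $(X+Y+Z)K$ a function of the main variables. The gate for $XY=Z$ does the same for $(XY+Z)K$. Since $K$ is uniform and independent of the main variables, comparing $K=0$ with $K=1$ proves each equation.

For the converse, choose $A_1,A_2,A_4,R,S,K,L$ uniform on $\F_q$, independently of each other and of the main variables. Give every other variable its intended value. The left sides of \eqref{s1}--\eqref{s4} become $(R+X)S$, $R(S+X)$, $X(R+S)$ and $(R+X)(S+Y)$. Squaring is injective on $\F_q$. The other conditions are immediate.
\end{proof}

A \emph{program} is a finite tuple $\Omega$ of variables with finitely many requirements of four kinds:
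\begin{itemize}
\item a polynomial equation with coefficients in $\F_2$ holds almost surely;
\item a variable is uniform;
\item a Markov condition holds;
\item two tuples $T,T'$ have the same law, written $T\sim T'$.
\end{itemize}
A \emph{field solution} is a law that meets the requirements, with all variables taking values in one finite field of characteristic $2$.

\begin{lemma}\label{L:prog}
For every program there is a finite list of Markov conditions, on $\Omega$ and further variables, with the following properties. In every solution, $\Omega$ is, after renaming the letters of each variable, a product of finitely many independent field solutions. Every field solution over $\F_q$ extends to a solution with all alphabets of size at most $q$.
\end{lemma}

\begin{proof}
Add a tuple $\Omega'$ of the same length as $\Omega$, a variable $E$, and a uniform variable $N$. Require that $\Omega,\Omega',E,N$ be mutually independent, that $E^2=E$, and that
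\[
I(N;\,N+E\mid N^2+N)=0,\qquad I\bigl(E\Omega+(1+E)\Omega';\,E\bigr)=0.
\]
Replace each requirement $T\sim T'$ by $I(ET+(1+E)T';\,E)=0$.

Break all polynomials into single sums and products by adding variables. The constant $0$ is a variable $Z$ with $Z+Z=Z$. The constant $1$ is a variable $O$ with $I(O;O)=0$ and $ON=N$. Apply the construction with all these variables as main variables, and keep all the Markov conditions.

In a solution, Lemma~\ref{L:ring} gives labels in a ring $G=\F_{q_1}\times\dots\times\F_{q_s}$. The idempotents of $G$ are the vectors of zeros and ones. They form the kernel of the additive map $n\mapsto n^2+n$. The first displayed condition says that $n+E$ and $n'+E$ have the same law whenever $n+n'$ is idempotent. So $E$ is uniform on the idempotents.

Let $\Omega^1,\dots,\Omega^s$ be the components of $\Omega$. By the second displayed condition, $e\Omega+(1+e)\Omega'$ has the law of $\Omega$ for every idempotent $e$. Hence any set of components is independent of the remaining ones, and the components are mutually independent. Comparing $E=0$ with $E=1$ also gives each requirement $T\sim T'$.

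Equations, uniformity and equality of laws pass to each component. So do Markov conditions, because conditional mutual information is nonnegative and adds over independent components. Thus every $\Omega^i$ is a field solution.

For the converse, let $\Omega'$ be an independent copy of $\Omega$, let $E$ be an independent fair bit, and let $N$ be independent and uniform. Then apply the converse part of Lemma~\ref{L:ring}.
\end{proof}

For laws, \emph{renaming} will include adding and deleting letters of probability zero. We use Fagin's theorem \cite{Fag} in Skolem form: an isomorphism-closed class of finite relational structures that lies in NP is defined, on domains with at least two elements, by a sentence $\exists f_1\cdots\exists f_u\,\forall x_1\cdots\forall x_v\,\psi$. Here the $f_i$ are function symbols and $\psi$ is quantifier-free.

\begin{lemma}\label{L:cert}
For every certifier for laws of $V=(V_1,\dots,V_m)$, there is a program containing $V$ with the following properties. In every field solution, the law of $V$ is certified, up to renaming. Every law certified in time $t$ occurs, up to renaming, in a field solution with $q\le2t$.
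\end{lemma}

\begin{proof}
\emph{Logic.} In a field, the equations $XX^*=Z$ and $ZX=X$ force $Z=\one\{X\ne0\}$, and a suitable $X^*$ always exists. So a program can form the indicator of any Boolean combination of equalities, and can require it to be $1$.

\emph{Tables.} For a function symbol $f$, take a tuple $J_f$ of independent uniform variables, and a variable $H_f$ that is a function of $J_f$. In a field solution, these define $f$ on all arguments. To impose $Y=f(X)$ for a tuple $X$, require that $J_f$ be independent of $(X,Y)$, and that $X=J_f$ imply $Y=H_f$ almost surely. Represent each relation by a function that is nonzero exactly where the relation holds.

To impose $\forall x_1\cdots\forall x_v\,\psi$, take $x_1,\dots,x_v$ independent and uniform, evaluate all terms of $\psi$, and require $\psi$ almost surely. By Fagin's theorem, a program can therefore require that given relations on $\F_q$ have any isomorphism-invariant NP property.

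\emph{The certificate.} Consider structures on a domain $D$ with relations $\mathrm{One}\subseteq D$, $\mathrm{Sum},\mathrm{Prod}\subseteq D^3$ and $\mathrm{Atom}\subseteq D^m\times D$. Call a structure \emph{good} if it arises as follows. Take a certificate printed in fewer than $|D|$ steps, and append an unknown $z_0$ with $z_0+z_0=z_0$. Map the set of unknowns, and each of the $m$ alphabets, injectively into $D$. Let $\mathrm{One}$, $\mathrm{Sum}$ and $\mathrm{Prod}$ list the equations of the three forms. Let $\mathrm{Atom}$ be the graph of the map that sends each tuple of letters to its designated unknown, and every other element of $D^m$ to $z_0$.

Goodness is an isomorphism-invariant NP property. We require it of four relations on $\F_q$.

\emph{The real unknowns.} Take three pairs $(I_1,Z_1)\sim(I_2,Z_2)\sim(I_3,Z_3)$, with $I_1$ uniform and $Z_1^2=Z_1$. Take $B$ with $B^2=B$ and $B\sim1+B$, so that $B$ is a fair bit. Take a tuple $J$ of $m$ independent uniform variables. Require the three pairs, $B$, $J$ and $V$ to be mutually independent. With $I=(I_1,I_2,I_3)$, and with relation names standing for indicators, require
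\begin{align*}
\mathrm{One}(I_1)\,(1+Z_1)&=0,\\
\bigl(I,\ \mathrm{Sum}(I)\,(BZ_1+(1+B)Z_2)\bigr)&\sim\bigl(I,\ \mathrm{Sum}(I)\,BZ_3\bigr),\\
\bigl(I,\ \mathrm{Prod}(I)\,Z_1Z_2\bigr)&\sim\bigl(I,\ \mathrm{Prod}(I)\,Z_3\bigr),\\
\bigl(J,I_1,\ \mathrm{Atom}(J,I_1)\,\one\{V=J\}\bigr)&\sim\bigl(J,I_1,\ \mathrm{Atom}(J,I_1)\,Z_1\bigr).
\end{align*}
Put $z_i=P(Z_1=1\mid I_1=i)$. On the tuples in the respective relations, these four lines say exactly that
\[
z_i=1,\qquad \frac{z_i+z_j}2=\frac{z_k}2,\qquad z_iz_j=z_k,\qquad P(V=v)=z_i.
\]
So the certificate fits the law of $V$.

Conversely, suppose a law is certified in time $t$. Choose a power of two with $t<q\le2t$. Choose the good structure on $\F_q$ given by the certificate, and its Skolem functions. Take the $z_i$ from a solution of the system, and put $z_i=0$ at unused indices. Draw all tuples $J_f$ and all other random choices independently. Every requirement is then met.
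\end{proof}

\begin{thm}\label{T:laws}
For every certifier for laws of $V$, there is a finite list of Markov conditions on $V$ and auxiliaries such that:
\begin{enumerate}
\item[(i)] in every solution, the law of $V$ is, up to renaming, a finite product of certified laws;
\item[(ii)] every law certified in time $t$ is the law of $V$ in a solution of size at most $2t$.
\end{enumerate}
Consequently, a class of laws is the set of $V$-marginals of the solutions of some finite list of Markov conditions if and only if it contains the point masses, is closed under renaming and products, and is, up to renaming, the class of laws certified by some certifier.
\end{thm}

\begin{proof}
Lemmas~\ref{L:prog} and~\ref{L:cert} give (i) and (ii), the empty product being a point mass. These imply the ``if'' part.

Conversely, Markov conditions hold for constant variables and are preserved by renaming and products. On given alphabets, $I(A;B|C)=0$ is the set of equations $P(a,b,c)P(c)=P(a,c)P(b,c)$. So a certifier can guess all the alphabet sizes and print a system describing the solutions.
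\end{proof}

\begin{thm}\label{T:fun}
A function $F$ from channels to $[0,\infty)$ is the value of a formula if and only if it is monotone, superadditive and certifiable. The objective can be taken to be $H(U_1|U_2)$. For such an $F$, the following also hold.
\begin{enumerate}
\item[(a)] Every certifier for $F$ gives a formula for $F$ with this property: a certificate of value $r$ that fits $W$ and is printed in time $t$ yields a solution for $W$ with objective $r$ and size polynomial in $t$ and $2^r$.
\item[(b)] Every formula for $F$ gives a certifier for $F$ with this property: if $W$ has alphabets of size at most $n$ and a solution of size $N$ with objective at least $r+1/k$, where $r\ge0$ is rational, then a certificate of value $r$ that fits $W$ is printed in time polynomial in $n,N,k$ and the length of $r$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $F$ is the value of a formula. If $W'\preceq W$, a solution for $W'$ is, after renaming, a solution for $W$. So $F$ is monotone. The product of solutions for $W$ and $W'$ is a solution for $W\otimes W'$, and all entropies add. So $F$ is superadditive.

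The certifier guesses the alphabets, a value $r$, and a rational box for the joint law. It checks by interval arithmetic that the objective is at least $r$ on the box. It then prints a system saying that the joint law lies in the box and is a solution for $W$. The joint law has polynomially many entries, and the modulus of continuity of $-z\log z$ is $O(\sqrt\delta)$. So in the situation of (b), a box of inverse-polynomial side passes the check. This proves (b) and certifiability.

Now suppose that $F$ has the three properties. For each certificate, of value $r$, put $c=\lfloor r\rfloor+1$ and consider the following laws of $(X,Y,U_1,U_2)$:
\begin{itemize}
\item $X$ is uniform on the product of the input alphabets, and $Y$ is the output of a channel that the certificate fits;
\item $(U_1,U_2)$ is independent of $(X,Y)$, and $U_2$ is a bit with $P(U_2=1)=r/c$;
\item $U_1$ is uniform on $2^c$ letters when $U_2=1$, and is a fixed letter otherwise.
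\end{itemize}
Then $H(U_1|U_2)=r$. A system describing these laws can be printed in time polynomial in $t$ and $2^r$. Apply Theorem~\ref{T:laws} to this certifier for laws. Let $\Phi$ be the formula with the resulting conditions and the objective $H(U_1|U_2)$.

Part (ii) of Theorem~\ref{T:laws} gives the solutions promised in (a), so $\Phi\ge F$. By part (i), in any solution for $W$ the law of $(X,Y,U_1,U_2)$ is a product of laws of the above form. Let $W_i$ and $r_i\le F(W_i)$ be their channels and values. Restricting $W$ to the input letters that occur shows that $\bigotimes_iW_i\preceq W$. Hence
\[
H(U_1|U_2)=\sum_ir_i\le\sum_iF(W_i)\le F\Bigl(\bigotimes_iW_i\Bigr)\le F(W).
\]
If the product is empty, the objective is $0\le F(W)$. So $\Phi=F$.
\end{proof}

We turn to cardinality bounds. The class $\ER$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations over the reals. We use three facts.
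\begin{itemize}
\item $\mathrm{NP}\subseteq\ER\subseteq\mathrm{PSPACE}$ \cite{Can}.
\item A language is in $\ER$ if it has real and discrete witnesses that can be checked in polynomial time with exact arithmetic and comparisons \cite{EHM}.
\item Solvability of equations $x=1$, $x+y=z$, $xy=1$ over $[1/2,2]$ is $\ER$-hard \cite{AAM}. Dividing the unknowns by $4$ shows the same for our systems.
\end{itemize}

Let $\mathcal W$ be a family of rational channels recognizable in polynomial time, and let $|W|$ denote description length. A formula has \emph{cardinality bound} $B(W,k)$ on $\mathcal W$ if, for all $W\in\mathcal W$ and $k\ge1$, some solution for $W$ of size at most $B(W,k)$ has objective at least $\Phi(W)-1/k$.

\emph{Approximation of $F$ from below} is the following problem. The input is $W\in\mathcal W$, a rational $r\ge0$, and $k$ in unary. One must accept if $F(W)\ge r+1/k$ and reject if $F(W)<r$. The problem \emph{lies in $\ER$} if some language in $\ER$ does this.

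\begin{thm}\label{T:size}
Let $F\ge0$ be monotone, superadditive and certifiable, with $F(W)=O(\log|W|)$ on $\mathcal W$.
\begin{enumerate}
\item[(a)] Some formula for $F$ has a cardinality bound on $\mathcal W$ polynomial in $|W|$ and $k$ if and only if approximation of $F$ from below lies in $\ER$.
\item[(b)] Some formula for $F$ has a computable cardinality bound on $\mathcal W$ if and only if an algorithm computes $F$ on $\mathcal W$ to any requested accuracy.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose a formula has bound $B$, and take the certifier of Theorem~\ref{T:fun}(b). If $F(W)\ge r+1/k$, it prints a certificate of value $r$ that fits $W$, in time polynomial in the input length and $B(W,2k)$. If $F(W)<r$, it prints none. When $B$ is polynomial, the run and a solution of its system form a witness, so the problem lies in $\ER$. When $B$ is computable, we can test all these runs, since solvability of a system is decidable. Doing so for $r=0,1/k,2/k,\dots$ until the first rejection determines $F(W)$ to within $2/k$.

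Conversely, suppose the problem lies in $\ER$. Add runs to a certifier for $F$ as follows. Guess an instance $(W,r,k)$ with $W\in\mathcal W$, and reduce it to a system. Print that system with value $r$, together with equations fixing the designated unknowns to the entries of $W$. Such a certificate fits only if $F(W)\ge r$, so we still have a certifier for $F$.

Given $W$ and $k$, let $r$ be the largest nonnegative multiple of $1/k$ with $r\le F(W)-1/k$. If there is none, use the certificate of value $0$. Theorem~\ref{T:fun}(a) gives a solution with objective at least $F(W)-2/k$. Its size is polynomial, because $2^r$ is polynomial in $|W|$. This proves (a). For (b), replace the reduction by the approximation algorithm, and print the certificate only if that algorithm shows $F(W)\ge r$.
\end{proof}

In a \emph{discrete memoryless network}, node $j$ controls $X_j$ and observes $Y_j$. Its input may depend on its messages and its past observations. There are $\mu$ independent uniform messages, each known to some nodes and demanded by at least one other node. We call this assignment the \emph{message pattern}. The capacity region $\mathcal C(W)$ is the closure of the set of rate vectors achievable with vanishing average error. The two-way, relay, broadcast and interference channels are examples.

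\begin{thm}\label{T:net}
For every message pattern there is a finite list of Markov conditions such that, for every $W$, the region $\mathcal C(W)$ is the closure of the set of vectors
\[
\bigl(H(U_1|U_1'),\dots,H(U_\mu|U_\mu')\bigr)
\]
arising from solutions for $W$. The sum capacity has a formula, and so does the zero-error capacity of a point-to-point channel.
\end{thm}

\begin{proof}
The certifier guesses the alphabets, a deterministic code of length $\ell$, a rational box of channels, and a rational vector $r\ge0$. For every $j$ with $r_j>0$, and every node demanding message $j$, it checks that $\ell r_j<I(M_j;\hat M_j)$ throughout the box. Here $\hat M_j$ is that node's estimate. It then prints the box and $r$.

Such an $r$ is achievable. Use the code repeatedly as an inner code, with independent uniform random outer codebooks, and decode each message from its estimates by joint typicality. Conversely, Fano's inequality and the continuity of $I(M_j;\hat M_j)$ in $W$ show that every point of $\mathcal C(W)$ is a limit of vectors certified for $W$.

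If $W'\preceq W$, a code for $W'$ works on $W$. Codes for $W$ and $W'$ can be run in parallel on $W\otimes W'$, and their rates add. So the second half of the proof of Theorem~\ref{T:fun} applies, with one pair $(U_j,U_j')$ for each message. The same facts show that the sum capacity is monotone, superadditive and certifiable.

Zero-error capacity is monotone and superadditive for the same reasons. Its certifier guesses a code, a rational $r\ge0$ below its rate, and a set of entries whose vanishing makes the code zero-error. The system says that these entries vanish.
\end{proof}

Finally, consider a Markov channel $W(y,s'|x,s)$ with finite state set $\mathcal S$ and perfect feedback. Let $C(W)$ be the supremum of the rates of feedback codes whose error vanishes from every initial state. We treat $(X,S)$ as inputs and $(Y,S')$ as outputs. Entropies cannot tell that $S$ and $S'$ share an alphabet. So, as with the stationarity conditions in \cite{SPP}, formulas for Markov channels may also contain conditions $T\sim T'$.

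Call $W$ \emph{regenerative} if it has a state $s_0$ and a set of output letters with two properties. Each of these letters implies that the next state is $s_0$. From every state and under every constant input, one of them eventually appears, almost surely. In this case $C(W)$ is also the feedback capacity with known initial state $s_0$, because both ends can first wait for such a letter.

In \cite{Aga}, a channel $W_Q$ is built in polynomial time from a quantified Boolean formula $Q$ with $n$ variables and $m$ clauses. We read its output as reporting the group of the state just entered. From $s_0$ it reaches one of two visible states in $2n+1$ steps. One of these carries one bit per use and the other carries none. Whatever the inputs, the channel stays there for a geometric time of mean at least $2^{(mn)^{100}}$, and then returns visibly to $s_0$. So $W_Q$ is regenerative.

We take $m$ and $n$ above a fixed constant, which padding allows. Lemmas 1 and 2 of \cite{Aga} then give $C(W_Q)>0.95$ if $Q$ is true, and $C(W_Q)\le0.05$ if $Q$ is false. Also $C(W_Q)<1.05$, since the fraction of time spent outside the two states is exponentially small.

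\begin{thm}\label{T:markov}
\begin{enumerate}
\item[(a)] There is a formula, with one condition of the form $T\sim T'$, whose value is $C(W)$ for every regenerative Markov channel $W$.
\item[(b)] Some formula, with its auxiliaries limited to size polynomial in $|W_Q|$, has value within $0.1$ of $C(W_Q)$ for every $Q$ if and only if $\ER=\mathrm{PSPACE}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) We first certify $C$ for all Markov channels. Repeated use of a feedback code of length $\ell$ gives a finite-state channel from its message $M$ to the output block $Y^\ell$. Take $M$ uniform. By Gallager's coding theorem \cite[Theorems 4.6.1 and 5.9.2]{Gal}, every rate per block below
\[
\min_s I(M;Y^\ell\mid\text{initial state }s)-\log|\mathcal S|
\]
is achievable by codes that work from every initial state. The certifier guesses a code, a box and $r$, and checks that $\ell r$ is below this quantity throughout the box. By Fano's inequality and continuity, the certified values have supremum $C(W)$.

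For each certificate, consider the following laws. The input $X$ is uniform and independent of $S$. The pair $(Y,S')$ comes from a channel that the certificate fits, and $S'$ has the same law as $S$. Such a stationary law always exists. An independent variable $D$ is uniform on $\mathcal S$ together with two extra letters, and
\[
E=\one\{S=D\},\qquad E'=\one\{S'=D\}.
\]
The pair $(U_1,U_2)$ is as in Theorem~\ref{T:fun}, independent of the rest. Take the conditions of Theorem~\ref{T:laws} for these laws, the objective $H(U_1|U_2)$, and the extra condition
\begin{equation}\label{stat}
(S,D,E)\sim(S',D,E').
\end{equation}
The laws just described satisfy \eqref{stat}, so the value is at least $C(W)$.

In any solution for $W$, the law of these variables is a product of such laws, with channels $W_i$ and values $r_i$. If the product is empty, the objective is $0$. Otherwise, the renaming gives bijections $\varphi$ and $\varphi'$ from the supports of $S$ and $S'$ to the product of the supports of the stationary laws. We claim that $\varphi=\varphi'$.

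By \eqref{stat}, $S$ and $S'$ have the same support, and $E=e(S,D)$ and $E'=e(S',D)$ for one function $e$. Fix $s$. The level sets of $e(s,\cdot)$ sort the values of $D$ by the coordinates in which they agree with $\varphi(s)$. Every coordinate of $D$ has at least three values, so the only level set with one element is $\{\varphi(s)\}$. The same holds for $\varphi'(s)$, which proves the claim.

Thus $W$, restricted to the supports of $X$ and $S$, is a product of Markov channels. Each factor is $W_i$ restricted to a set of states that it cannot leave. Parallel codes therefore approach the rate $\sum_ir_i$ from every state in the support of $S$. That support is closed under some constant input, so it contains $s_0$. Hence $H(U_1|U_2)=\sum_ir_i\le C(W)$.

(b) Suppose such a formula exists. Its restricted value exceeds $0.85$ if $Q$ is true and is at most $0.15$ otherwise. Conditions $T\sim T'$ are linear equations in the joint law. So, as in Theorem~\ref{T:fun}(b), a true $Q$ has a witness that can be checked in polynomial time: a solution of the permitted size, and a box around it on which the objective exceeds $1/2$. A false $Q$ has none. Truth of $Q$ is PSPACE-complete, so $\ER=\mathrm{PSPACE}$.

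Conversely, suppose $\ER=\mathrm{PSPACE}$. Add runs to the certifier in (a) that guess $Q$ and print the value $0.95$, equations fixing $W_Q$, and a system that is solvable exactly when $Q$ is true. These runs take polynomial time, and we still have a certifier for $C$. By Theorem~\ref{T:laws}(ii), the formula in (a) now has a solution of polynomial size with objective $0.95$ for true $Q$, and one with objective $0$ for false $Q$. No solution exceeds $C(W_Q)$. So the restricted value is within $0.1$ of $C(W_Q)$.
\end{proof}

\section{Comments}

\begin{comment}
Our Markov conditions need not come from a factorization along an acyclic graph, and our auxiliaries may depend on the channel outputs. The necessary conditions proved above hold for every narrower class of formulas. We do not claim that they are sufficient for a narrower class.
\end{comment}

\begin{comment}
The bounds in Theorem~\ref{T:size} may depend on the accuracy, whereas classical cardinality bounds do not. A classical polynomial bound is a special case, so it also places approximation in $\ER$. We do not claim that membership in $\ER$ gives a bound independent of the accuracy.
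\end{comment}

\begin{comment}
The formulas contain no constant such as ``one bit,'' and no auxiliary is required to be binary. This is why products of solutions are unavoidable, and why superadditivity appears in Theorem~\ref{T:fun}.
\end{comment}

\begin{comment}
The gates alone have linear solutions, in which $\beta=0$. The one condition that $K$ be a function of $[KK]$ removes all the nontrivial ones, because the linear part of a square vanishes in characteristic $2$.
\end{comment}

\begin{comment}
The construction is effective. Apply Theorem~\ref{T:laws} to a certifier that certifies a fair bit if a given machine halts, and nothing otherwise. The resulting conditions imply that $V$ is constant exactly when the machine never halts. This recovers the undecidability of conditional independence implication \cite{Li2,KY}.
\end{comment}

\section{Importance of the result}

Hardness results have been used as evidence against single-letter formulas. For formulas with Markov conditions, the theorems above show that computation is the only obstacle, once a quantity is monotone and superadditive. No discrete memoryless network lacks such a formula.

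The substance of a formula of this kind therefore lies in its cardinality bound. Uncomputability of a sum capacity means exactly that no formula for it has a computable bound. The PSPACE-hardness theorem of \cite{Aga} excludes a polynomial bound for its channels exactly when $\ER\ne\mathrm{PSPACE}$. An unconditional proof of that exclusion would separate NP from PSPACE.

The formulas constructed here do not help to evaluate a capacity. They show how much the single-letter form can express.

\section{Recap and research directions}

We characterized the nonnegative functions that have single-letter formulas with Markov conditions, and we related the size of the auxiliaries to the time needed to certify lower bounds.

Three problems remain. The first is to characterize the functions given by formulas whose conditions come from an acyclic factorization. The second is to characterize the functions that have a cardinality bound independent of the accuracy. The third is to treat formulas that alternate maxima and minima, for which the real polynomial hierarchy is the natural candidate.

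\end{document}
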